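\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[A Short Proof for Generic Decentralized Observability]{A Short Proof of the Criterion for Generic\\ Decentralized Observability with Limited Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alexandru, Pequito, Jadbabaie and Pappas studied a linear plant monitored by sensors, each of which stores a scalar state and reads its own state and those of its in-neighbors. Their main theorem says that the joint state of plant and sensors is generically observable from every sensor if and only if a path condition and a matching condition hold. Their proof is a reduction to the structural observability theorem.

We give a direct proof that uses neither that theorem nor any decomposition into paths and cycles. Its one substantial step is a count: an eigenvector with nonzero eigenvalue, hidden from a sensor that all states can reach, would express $d$ independent parameters as rational functions of $d-1$ numbers.

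We also show that their companion statement, in which the plant is fixed and only the communication weights are generic, is false as stated. The same count yields the exact criterion for that case.
\end{abstract}

\maketitle

\section{INTRODUCTION}

A plant that is observable from all of its sensors together may be unobservable from each one alone. Communication can close this gap, and one would like the messages to be small. In the scheme of Alexandru, Pequito, Jadbabaie and Pappas~\cite{APJP}, each sensor transmits one number per time step. These numbers are treated as additional state variables, and every sensor must recover the whole augmented state from what it measures and receives.

The main theorem of that work, \cite[Theorem~2]{APJP}, characterizes the sparsity patterns for which this is possible for almost all parameter values. The purpose of this note is to prove it from first principles, in under a page.

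\subsection*{Related Work}

The proof in~\cite{APJP} translates its two conditions into those of the structural observability theorem, in a form taken from~\cite{PKA}. The later extension to memoryless sensors~\cite{APJP2} rests on the same theorem. The real work therefore lies in that theorem, whose dual form is due to Lin~\cite{Lin} for one input and to Shields and Pearson~\cite{SP} for several. Lin's argument reduces the digraph to a spanning cactus. Other proofs were given by Mayeda~\cite{Mayeda} and Linnemann~\cite{Linnemann}.\footnote{We could not consult the text of these two notes, and make no line-by-line comparison with them.} Liu and Morse~\cite{LM} derive a generalization from an earlier algebraic criterion and matroid intersection.

Several of our ingredients are classical. Matchings govern the zero eigenvalue and reachability governs the others; see Hosoe and Matsumoto~\cite{HM} and Murota~\cite{Murota}. Lemma~\ref{lem:support} below is a form of the second fact, so only its proof is offered as new. Representing free parameters by algebraically independent numbers is standard~\cite{Murota}, and Shitov~\cite{Shitov} counts transcendence degrees for a different question on the spectra of sparsity patterns. For systems that mix fixed and free coefficients, Zhang and Zhou~\cite{ZZ} give general criteria through transfer matrices and matroids. Disjoint paths appear in van der Woude's rank formula~\cite{vdW} and, for the present model, in~\cite{APJP,APJP2}.

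Our main contribution is to handle all nonzero eigenvalues by one count of equations and unknowns. The proof builds no spanning subgraph, perturbs no eigenvalue and factors no determinant. Apart from linear algebra, it needs only the basic property of transcendence degree. As a second contribution, we disprove the fixed-plant statement \cite[Theorem~3]{APJP} and replace it by a necessary and sufficient condition.

Section~\ref{sec:problem} describes the model, and Section~\ref{sec:prelim} lists the four textbook facts that we use. The proofs are in Section~\ref{sec:main} and the counterexamples in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes.

\section{PROBLEM STATEMENT}\label{sec:problem}

The plant is $x[k+1]=Ax[k]$ with $A\in\mathbb R^{n\times n}$. Sensor $i\in\{1,\ldots,m\}$ measures $c_ix[k]$, where $c_i$ is the $i$th row of $C\in\mathbb R^{m\times n}$. The \emph{communication graph} $\mathcal G$ has an edge $j\to i$ when sensor $j$ transmits to sensor $i$, and $\mathbb N_i^-$ is the set of such $j$. As in~\cite{APJP}, every sensor has access to its own state. Thus $\mathcal G$ has a loop at every vertex, and $i\in\mathbb N_i^-$ throughout. The sensor states obey
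\[
z_i[k+1]=c_ix[k]+\sum_{j\in\mathbb N_i^-}w_{ij}z_j[k].
\]
Sensor $i$ sees $c_ix$ and the states $z_j$ with $j\in\mathbb N_i^-$. The dynamics of $(x,z)$ and the output at sensor $i$ are therefore given by
\begin{equation}\label{eq:model}
\tilde A=\begin{bmatrix}A&0\\ C&W\end{bmatrix},
\qquad
\tilde C_i=\begin{bmatrix}c_i&0\\ 0&I_m^{\mathbb N_i^-}\end{bmatrix}.
\end{equation}
Here $W=(w_{ij})$, with $w_{ij}=0$ for $j\notin\mathbb N_i^-$, and $I_m^{\mathbb N_i^-}$ consists of the rows of the identity matrix indexed by $\mathbb N_i^-$.

Fix zero patterns for $A$ and $C$. Their remaining entries and the weights $w_{ij}$, $j\in\mathbb N_i^-$, are the \emph{free parameters}. The pair $(\tilde A,\tilde C_i)$ is \emph{generically observable} if it is observable for almost all real values of these parameters.

\medskip
\emph{Problem 1.} For which patterns and graphs are all the pairs $(\tilde A,\tilde C_i)$ generically observable? \hfill$\circ$

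\medskip
\emph{Problem 2.} For which numerical matrices $A,C$ and which graphs are all the pairs $(\tilde A,\tilde C_i)$ observable for almost all weights? \hfill$\circ$

\section{PRELIMINARIES AND TERMINOLOGY}\label{sec:prelim}

The digraph $\mathcal D(M)$ of a square matrix or pattern $M$ has an edge $s\to t$, with \emph{tail} $s$ and \emph{head} $t$, when $M_{ts}\ne0$. A \emph{matching} is a set of edges, loops allowed, with distinct tails and distinct heads. This is the same as a matching of the bipartite representation of $\mathcal D(M)$. Its \emph{left-unmatched} vertices are those that are not tails of its edges. A \emph{maximum} matching has as many edges as possible. Paths are directed and may have length zero.

The digraph of the pattern of $\tilde A$ has vertex set $\mathcal X\cup\mathcal Z$, where $\mathcal X=\{x_1,\ldots,x_n\}$ and $\mathcal Z=\{z_1,\ldots,z_m\}$. Let $\mathcal N_i^-$ be the set of in-neighbors of $z_i$ in this digraph, and put
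\[
\mathcal T_i=\mathcal N_i^-\setminus\mathcal X=\{z_j: j\in\mathbb N_i^-\}.
\]
Note that $z_i\in\mathcal T_i$. We call a numerical matrix \emph{generic} if its nonzero entries are algebraically independent over $\mathbb Q$. Eigenvectors are complex and nonzero.

\begin{enumerate}
\item[(F1)] \emph{A pair $(F,H)$ is observable if and only if $\ker H$ contains no eigenvector of $F$.} This is the Popov--Belevitch--Hautus test. It holds because the kernel of the observability matrix is the largest $F$-invariant subspace of $\ker H$.

\item[(F2)] \emph{Let the entries of $(F,H)$ be polynomials in finitely many real parameters, with coefficients in a countable field $K\subset\mathbb C$. Almost every parameter tuple is algebraically independent over $K$. The pair is either observable at all such tuples, or observable at no tuple at all.} Indeed, there are countably many nonzero polynomials over $K$, and each vanishes on a null set. A minor of the observability matrix that vanishes at an independent tuple vanishes identically.

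\item[(F3)] \emph{A set of columns of a generic square matrix $M$ is linearly independent if and only if it is indexed by the tails of a matching of $\mathcal D(M)$}~\cite{Edmonds}. Indeed, the nonzero terms in the expansion of a minor correspond to the matchings from its columns to its rows. They are distinct monomials, so they cannot cancel.

\item[(F4)] \emph{A field generated over $\mathbb Q$ by $d-1$ numbers does not contain $d$ algebraically independent numbers}~\cite[Ch.~VIII, \S1]{Lang}.
\end{enumerate}

\section{MAIN RESULTS}\label{sec:main}

We first prove the theorem of~\cite{APJP} in Section~\ref{sec:generic}. Section~\ref{sec:fixed} treats a fixed plant and is not needed for that proof.

\subsection{Solution to Problem 1}\label{sec:generic}

\begin{lemma}\label{lem:support}
Let $M$ be a generic square matrix, and let $Mv=\lambda v$ with $\lambda\neq0$. If $v_s\ne0$ and $s\to t$ is an edge of $\mathcal D(M)$, then $v_t\neq0$. \hfill$\diamond$
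\end{lemma}

\begin{proof}
Suppose that $v_t=0$. Scale $v$ so that $v_s=1$, and let $S=\{k:v_k\neq0\}$. Each of the $|S|+1$ equations
\[
\sum_{k\in S}M_{jk}v_k=\lambda v_j,\qquad j\in S\cup\{t\},
\]
has a nonzero term on the left. For $j\in S$ this is because $\lambda v_j\neq0$, and for $j=t$ we have the term $M_{ts}v_s$. Choose one such term in each equation and solve for its matrix entry. The chosen entries lie in different rows, so each is a rational function of the unchosen entries, of $\lambda$, and of the $v_k$ with $k\in S\setminus\{s\}$. If $M$ has $d$ nonzero entries, they therefore all lie in a field generated by
\[
(d-|S|-1)+1+(|S|-1)=d-1
\]
numbers. This contradicts (F4).
\end{proof}

The next statement, applied to $i=1,\ldots,m$, is \cite[Theorem~2]{APJP}. The standing assumption made there, that $(A,C)$ is observable, is not needed.

\begin{theorem}\label{thm:main}
For each sensor $i$, the pair $(\tilde A,\tilde C_i)$ in~\eqref{eq:model} is generically observable if and only if
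\begin{enumerate}
\item[(i)] every vertex of $\mathcal D(\tilde A)$ has a path to $z_i$; and
\item[(ii)] some maximum matching of $\mathcal D(\tilde A)$ has a set $\mathcal U_L$ of left-unmatched vertices with $\mathcal U_L\subseteq\mathcal N_i^-$ and $\mathcal U_L\cap\mathcal X=\emptyset$, that is, $\mathcal U_L\subseteq\mathcal T_i$. \hfill$\diamond$
\end{enumerate}
\end{theorem}

\begin{proof}
By (F2), we may fix the parameters so that $\tilde A$ is generic. An eigenvector $(x,z)$ of $\tilde A$ with eigenvalue $\lambda$ satisfies
\[
c_ix=\lambda z_i-\sum_{j\in\mathbb N_i^-}w_{ij}z_j.
\]
If it vanishes on $\mathcal T_i$, then $c_ix=0$ as well. Hence, by (F1),
\begin{equation}\label{eq:test}
(\tilde A,\tilde C_i)\text{ is observable}
\iff
\text{no eigenvector of $\tilde A$ vanishes on $\mathcal T_i$.}
\end{equation}

\emph{Paths.} Suppose that (i) fails, and let $S\neq\emptyset$ be the set of vertices with no path to $z_i$. No edge leaves $S$, so the vectors supported in $S$ form a nonzero invariant subspace, which contains an eigenvector. Since $S\cap\mathcal T_i=\emptyset$, the pair is unobservable.

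Suppose that (i) holds, and let $v$ be an eigenvector with nonzero eigenvalue. Apply Lemma~\ref{lem:support} along a path from a nonzero coordinate of $v$ to $z_i$. It shows that $v$ is nonzero at $z_i\in\mathcal T_i$. So only the eigenvalue zero remains to be tested.

\emph{Matchings.} No nonzero vector of $\ker\tilde A$ vanishes on $\mathcal T_i$ if and only if the columns indexed outside $\mathcal T_i$ are independent, that is, extend to an independent set of columns of maximum size. By (F3), this says that every vertex outside $\mathcal T_i$ is a tail of one and the same maximum matching, which is (ii).
\end{proof}

\begin{remark}\label{rem:lin}
The argument also proves the structural observability theorem itself. For a pair $(F,H)$ with independent free entries, put $M=\left[\begin{smallmatrix}F&0\\H&0\end{smallmatrix}\right]$ and let $\mathcal T$ be the set of output vertices. By (F1), the pair is observable if and only if no eigenvector of $M$ vanishes on $\mathcal T$. Repeat the two steps above, with paths to $\mathcal T$ in place of paths to $z_i$. They show that $(F,H)$ is generically observable if and only if every state has a path to an output and some matching of $\mathcal D(M)$ has every state as a tail. \hfill$\diamond$
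\end{remark}

\subsection{Solution to Problem 2}\label{sec:fixed}

Now let $A$ and $C$ be arbitrary fixed real matrices. For each eigenvalue $\lambda$ of $A$, let the columns of $V_\lambda$ be a basis of $\ker(A-\lambda I)$. Call a set $J$ of sensors a \emph{$\lambda$-basis} if $C_JV_\lambda$ is square and invertible, where $C_J$ consists of the rows $c_j$, $j\in J$.

\begin{theorem}\label{thm:fixed}
In the model~\eqref{eq:model} with $A$ and $C$ fixed, suppose that
\begin{enumerate}
\item[(a)] $\mathcal G$ is strongly connected; and
\item[(b)] for every sensor $i$ and every eigenvalue $\lambda$ of $A$, there are a $\lambda$-basis $J$ and $|J|$ vertex-disjoint paths in $\mathcal G$ from $J$ to $\mathbb N_i^-$.
\end{enumerate}
Then almost all weights make all the pairs $(\tilde A,\tilde C_i)$ observable. If (a) or (b) fails, then no weights do. \hfill$\diamond$
\end{theorem}

\begin{proof}
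Let $K$ be the field generated by the eigenvalues of $A$ and the entries of $A$, $C$ and the $V_\lambda$. By (F2), we may take the weights algebraically independent over $K$. Fix $i$. The test~\eqref{eq:test} still applies, since its derivation did not use genericity.

The eigenvectors $(x,z)$ of $\tilde A$ with $x=0$ correspond to the eigenvectors of $W$. This matrix is generic, and it is invertible by (F3), because the loops form a matching. The step \emph{Paths}, applied to $W$, shows that none of these eigenvectors vanishes on $\mathcal T_i$ if and only if every sensor has a path to $i$. Taken over all $i$, this is (a).

Every other eigenvector belongs to an eigenvalue $\lambda$ of $A$. Fix such a $\lambda$, let $R=\{1,\ldots,m\}\setminus\mathbb N_i^-$, and write $x=V_\lambda u$. No $\lambda$-eigenvector of $\tilde A$ vanishes on $\mathcal T_i$ if and only if
\[
P=\begin{bmatrix}CV_\lambda&(W-\lambda I)_{\bullet,R}\end{bmatrix}
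\]
has full column rank, where the subscript selects the columns in $R$. If a set $L$ of rows has as many elements as $P$ has columns, the corresponding minor equals
\[
\sum_f\pm\det\bigl(C_{L\setminus f(R)}V_\lambda\bigr)\prod_{k\in R}(W-\lambda I)_{f(k),k}.
\]
The sum runs over the injections $f:R\to L$ such that each $k\to f(k)$ is an edge of $\mathcal G$; here we use that all loops are edges. The entries of $W-\lambda I$ on the edges are algebraically independent over $K$. The products are distinct monomials in them, and the determinants lie in $K$, so nothing cancels. Thus $P$ has full column rank if and only if some injection $f:R\to\{1,\ldots,m\}$ along edges has an image that avoids some $\lambda$-basis $J$.

It remains to pass between injections and paths, by the correspondence of Ingleton and Piff~\cite{IP}. Given $f$, iterate it from each $j\in J$ for as long as it is defined. Since $f$ is injective and its image avoids $J$, these walks never repeat a vertex or meet one another. They are therefore disjoint paths ending in $\mathbb N_i^-$. Conversely, given the paths, stop each at its first vertex in $\mathbb N_i^-$. For $k\in R$, let $f(k)$ be the successor of $k$ if $k$ lies on one of the shortened paths, and let $f(k)=k$ otherwise. This is an injection along edges whose image avoids $J$. Hence the rank conditions, over all $i$ and $\lambda$, are equivalent to (b).
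\end{proof}

\begin{remark}\label{rem:fixed}
In \cite[Theorem~3]{APJP}, restated in~\cite{APJP2}, it is asserted that almost all weights succeed whenever $(A,C)$ is observable and all the augmented pairs are structurally observable. Section~\ref{sec:examples} shows that this can fail. The assertion does hold for almost every plant with the given pattern, under the conditions of Theorem~\ref{thm:main}, by Fubini's theorem. It also holds for every observable plant whose eigenspaces are one-dimensional. In that case (F1) gives a $\lambda$-basis consisting of one sensor, so (a) implies (b). \hfill$\diamond$
\end{remark}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}

In both examples $n=m=3$, and $\mathcal G$ is the cycle $1\to2\to3\to1$ together with its loops. Thus $|\mathcal T_i|=2$ for every $i$.

\subsection*{An observable plant for which no weights succeed}
Let $A$ and $C$ have diagonal patterns. Condition (i) of Theorem~\ref{thm:main} holds, and the six loops form a matching with $\mathcal U_L=\emptyset$. All the augmented pairs are therefore generically, and hence structurally, observable.

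Now take the observable plant $A=C=I_3$. For every $W$, the matrix $\tilde A-I_6$ has three zero rows, so its kernel has dimension at least three. Some nonzero vector of this kernel vanishes on $\mathcal T_i$, and by~\eqref{eq:test} no sensor can recover the state. This refutes \cite[Theorem~3]{APJP}. In terms of Theorem~\ref{thm:fixed}, three disjoint paths would have to end in a set of two vertices.

\subsection*{The two occurrences of $c_i$}
The row $c_i$ appears in both matrices of~\eqref{eq:model}, and we have given it the same value in both, as the model prescribes. One could instead treat the two copies as independent parameters. Conditions (i) and (ii) then remain sufficient by (F2), since Theorem~\ref{thm:main} supplies an observable realization. However, (ii) is no longer necessary, so \cite[Theorem~2]{APJP} must be read as we have read it.

To see this, let $A=0$ and let all entries of $C$ be free. Every edge of $\mathcal D(\tilde A)$ has its head in $\mathcal Z$, so $|\mathcal U_L|\geq3$ and (ii) fails. Yet for sensor~1, the state-output digraph has a matching with every state as a tail. It consists of $x_1\to z_1$, $x_2\to z_3$, $z_2\to z_2$, and the edges from $x_3$, $z_1$ and $z_3$ to the three outputs. Every state also has a path to an output. With independent copies of $c_1$, the pair is generically observable by Remark~\ref{rem:lin}, and the other sensors are symmetric.

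\section{CONCLUSIONS AND FURTHER RESEARCH}\label{sec:conclusions}

The criterion of~\cite{APJP} for generic observability follows from the eigenvector test, the expansion of a determinant and one count of parameters. The same count settles the case of a fixed plant, where the answer depends on the eigenspaces of $A$ and not only on its pattern. Both theorems use the loops of $\mathcal G$. A natural next step is to carry the fixed-plant criterion over to the memoryless sensors of~\cite{APJP2}, for which $W-\lambda I$ no longer has independent entries.

\end{document}
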